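# Power-law degeneracy distributions emerging in filtering on lattices with many neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter that keeps only the isolated ones of a binary array maps many inputs to the same output. On a ring, the distribution of these degeneracies was found to fall faster than a power law. We prove that the same rule does produce a power law on hypercubic lattices of sufficiently high dimension, and in two dimensions if isolation refers to a sufficiently large checkerboard neighborhood. For $n$ sites with $\Delta$ neighbors each, the number of outputs of degeneracy at least $d$ is proportional to $d^{-q_*}$, up to factors $2^{o(n)}$, throughout the range $2^{\epsilon n}\le d\le 2^{(1-\epsilon)n}$. Both $\epsilon$ and $|q_*-1/2|$ are exponentially small in $\Delta$. The cause is a first-order transition in the moments of the distribution, at which nearly empty outputs coexist with crystalline ones. The same exponent governs random data sets over an exponentially wide range of sizes. The proof needs very large $\Delta$ and does not cover the square lattice with four neighbors.

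## I. INTRODUCTION

Filtering discards information, and the number of inputs consistent with an output, its degeneracy, measures how much has been lost. Theories of informative sampling associate power-law distributions of this number with representations that have been optimized [1,2]. In thermodynamic language, a power law means that entropy is linear in energy over a finite interval [3].

Baxter, da Costa, Dorogovtsev, and Mendes [4] tested this picture on the filter that extracts isolated ones from a ring of binary digits. They computed its degeneracy distribution exactly and found a decay faster than any power, with apparent power laws only for small inputs or small data sets. The same map is rule 4 among the elementary cellular automata, whose preimage counts were studied in Ref. [5]. Later enumerations on graphs with a few dozen nodes, including small tori, gave distributions that narrow as the degree increases [6]. On lattices, the Gibbs property of the output field has also been investigated [7].

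Here we ask whether the absence of a power law is a property of the filter or of the ring. We show that on lattices of dimension at least two with sufficiently many neighbors per site, this filter produces a power law over almost the whole logarithmic range of degeneracies. The inputs are uniform and nothing is optimized. The exponent is the location of a first-order phase transition.

The closest rigorous results concern order in high dimensions. Galvin and Kahn [8] proved that the hard-core gas crystallizes, using Sapozhenko's approximations of contours [9]. Peled and Spinka [10] combined such approximations with entropy to treat nearest-neighbor models whose dominant phases are equivalent under a symmetry. Our competing phases are not equivalent, and our weights are not products of nearest-neighbor factors. We borrow the geometric tools of these works, and from Pirogov–Sinai theory [11,12] the idea of equating restricted free energies. Shearer's inequality and a Lagrange multiplier then replace the usual cluster expansion.

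Section II defines the filter and states the result. Section III expresses the moments through entropies. Sections IV and V describe the phases and bound the cost of walls between them, and Sec. VI proves coexistence. Sections VII and VIII derive the power laws for complete and random data sets, and Sec. IX discusses their scope. Two combinatorial constructions are given in the Appendices.

## II. THE REFERENCE FILTER ON A LATTICE

Let $V=(\mathbb Z/L\mathbb Z)^D$ be a torus with $n=L^D$ sites. Fix an odd integer $R\ge1$, and let $\mathcal E$ be the set of vectors $r\in\mathbb Z^D$ whose norm $\|r\|_1$ is odd and at most $R$. The neighbors of $v$ form the set $\Gamma(v)=v+\mathcal E$, and $\Delta=|\mathcal E|$. Edges and distances refer to this graph. The filter maps $x\in\{0,1\}^V$ to

$$y_v=x_v\prod_{w\in\Gamma(v)}(1-x_w).\tag{1}$$

For $R=1$ this is the filter of Refs. [4,6] on the hypercubic lattice, and $\Delta=2D$. For $D=2$ the pattern is a one surrounded by a checkerboard of $\Delta=(R+1)^2$ zeroes. For every $D\ge2$ we have $\Delta\ge(R+1)^2$.

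Let $d(y)$ be the number of inputs producing the output $y$, and $\mathcal N_{\rm cum}(d,n)$ the number of outputs with $d(y)\ge d$. The moments and their growth rate are

$$\mathcal M_q(n)=\sum_y d(y)^q,\qquad \phi(q)=\lim_{L\to\infty}\frac1n\log\mathcal M_q(n).\tag{2}$$

Logarithms are to base 2. We show in Sec. III that the limit exists for $q\ge0$. It is convex in $q$.

**Theorem.** *There are absolute constants $c,\Delta_0>0$ with the following property. Let $D\ge2$, $\Delta\ge\Delta_0$, and $\epsilon=e^{-c\Delta}$. Then there is $q_*$, with $|q_*-1/2|\le\epsilon$, at which the one-sided derivatives satisfy*

$$\phi'(q_*-0)\le\epsilon,\qquad \phi'(q_*+0)\ge1-\epsilon.\tag{3}$$

*Moreover, as $L\to\infty$ at fixed $D$ and $R$,*

$$\mathcal N_{\rm cum}(d,n)=2^{n\phi(q_*)+o(n)}\,d^{-q_*}\tag{4}$$

*uniformly for $2^{\epsilon n}\le d\le2^{(1-\epsilon)n}$.*

The value $1/2$ is easy to anticipate. For large $\Delta$, a random input has very few isolated ones. This *gas* phase has few outputs, with degeneracies of roughly $2^n$, and contributes roughly $2^{qn}$ to $\mathcal M_q$. Inputs supported on one sublattice pass through the filter unchanged. This *crystal* phase has $2^{n/2}$ outputs, typically of low degeneracy. The two contributions cross near $q=1/2$. The task is to show that the crossing stays sharp at finite $\Delta$.

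Below, $C$ denotes absolute constants, $\Delta$ is sufficiently large, and $L$ is large given $\Delta$. Constants in $O(\cdot)$ may depend on $\Delta$. With $h$ the binary entropy function, we fix

$$\delta=2^{-\Delta/10^6},\qquad \theta=h(2\delta),$$

so that $\delta\le\theta\le C\Delta\delta$. We choose $c$ so that $\epsilon\ge4\theta$.

## III. MOMENTS AS AN ENTROPY PROBLEM

Let $X$ be a random input with an arbitrary law $\nu$, and let $Y$ be its output. Define

$$\Phi_q(\nu)=qH(X)+(1-q)H(Y)=H(Y)+qH(X|Y).\tag{5}$$

Such weighted entropies are familiar from the theory of self-affine sets [13]. We have $H(X|Y)\le\langle\log d(Y)\rangle$, with equality when all inputs of each output are equally likely. The Gibbs variational principle therefore gives, for $q\ge0$,

$$\log\mathcal M_q=\max_\nu\Phi_q(\nu).\tag{6}$$

For $A\subset V$, put $\Phi_q(\nu;A)=qH(X_A)+(1-q)H(Y_A)$, where the subscript denotes restriction to $A$. For $0\le q\le1$, this is concave in $\nu$ and subadditive in $A$. It also obeys Shearer's inequality [14]: if sets $A_i$ cover every site at least $k$ times, then $\sum_i\Phi_q(\nu;A_i)\ge k\Phi_q(\nu)$.

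Two bounds link these quantities to the distribution. The first is immediate:

$$\mathcal N_{\rm cum}(d,n)\le\mathcal M_q(n)\,d^{-q}.\tag{7}$$

For the second, take any law on a torus of side $\ell$, with $H(Y)=a\ell^D$ and $H(X|Y)=u\ell^D$. Then, for all sufficiently large $L$,

$$\mathcal N_{\rm cum}\big(2^{n[u-O(1/\ell)]},n\big)\ge2^{n[a-O(1/\ell)]}.\tag{8}$$

To see this, set to zero all input digits having a coordinate in $\{1,\dots,R\}$. The input and output change only on a fixed set of $O(\ell^{D-1})$ sites, so their entropies change by $O(\ell^{D-1})$. Place $\lfloor L/\ell\rfloor^D$ independent copies side by side in the large torus, and fill the remainder with zeroes.

Ones in different copies are never neighbors, so the output consists of the outputs $Y_i$ of the copies. Its degeneracy is at least $\prod_i d_0(Y_i)$, where $d_0$ counts preimages in the support of the modified law. For that law, $\langle\log d_0\rangle\ge H(X|Y)$. By the law of large numbers, with probability tending to one the output has degeneracy at least $2^{n[u-O(1/\ell)]}$ and individual probability at most $2^{-n[a-O(1/\ell)]}$. This proves Eq. (8).

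Applying Eqs. (7) and (8) to a maximizer in Eq. (6) gives

$$\liminf_{L\to\infty} n^{-1}\log\mathcal M_q(n)\ge\ell^{-D}\log\mathcal M_q(\ell^D)-O((1+q)/\ell).$$

Hence the limit in Eq. (2) exists.

## IV. PHASES OF OUTPUTS AND WALLS BETWEEN THEM

In Secs. IV–VI and the Appendices, $L$ is even. Give a site the sign $+1$ or $-1$ according to whether its coordinate sum is even or odd. Neighbors have opposite signs.

For an output $y$, let $B$ be the set of sites adjacent to a one of $y$. Let $K$ be the set of sites all of whose neighbors lie in $B$. The ones of $y$ lie in $K$ and are never adjacent. Consequently $K$ and $B$ are disjoint, and

$$B=\Gamma(K),\qquad K=\{u:\Gamma(u)\subset B\}.\tag{9}$$

Every input producing $y$ satisfies

$$x=0\text{ on }B,\qquad x=y\text{ on }K,\qquad y=0\text{ outside }K.\tag{10}$$

Define the label $\sigma(v)$ to be the sign of $v$ on $K$, the opposite sign on $B$, and $0$ elsewhere. Label $0$ marks the gas, and labels $\pm1$ mark the two crystals. The label of a site depends only on the input within distance 3.

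Any labeling $V\to\{0,\pm1\}$ defines sets $K$ and $B$ by the same convention. We call it *admissible* if Eq. (9) holds. A *wall* is an edge whose ends have different labels. For an admissible labeling, the walls are exactly the edges that can be ordered as $(v,w)$ with $v\in B$ and $w\notin K$. There are $\Delta t$ such ordered pairs, where

$$t=|B|-|K|.\tag{11}$$

Call a site *exposed* if at least half its edges are walls. There are at most $4t$ exposed sites. Two further facts follow as for the contours of Refs. [8,10].

(i) Every wall $(v,w)$ has an exposed end. Indeed, take $r\in\mathcal E$. If $v+r\notin K$, then $(v,v+r)$ is a wall. Otherwise $w+r\in B$, and $(w+r,w)$ is a wall.

(ii) At least $\Delta/4$ exposed sites lie within distance 3 of either end of a wall. Choose $u\in\Gamma(v)\cap K$ and $z\in\Gamma(w)\setminus B$. For every $r\in\mathcal E$, the sites $u+r\in B$ and $z+r\notin K$ have opposite signs, and hence different labels. The path $u+r,v+r,w+r,z+r$ thus contains a wall, and so an exposed site. Each site lies on at most four of these $\Delta$ paths.

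A *contour* is a connected component of the set of sites within distance 10 of a wall end of $\sigma$. For an integer $s\ge0$, call it *$s$-small* if it fits in a cube of side $40Rs$.

In Appendix A we erase the $s$-small contours, for $L$ large given $s$. The result is an admissible labeling $\tau_s$, with $\tau_0=\sigma$. Its walls are those of the remaining contours, and it equals $\sigma$ on these contours. Let $t_s$ be the number (11) for $\tau_s$, and $m_s$ the number of sites where $\tau_s\ne\sigma$. The construction gives

$$m_s\le40R\Delta\sum_{j<s}(j+1)\,t_j.\tag{12}$$

Now fix $s$. Until the end of Sec. V, and in Appendix B, walls and the symbols $K,B,t$ refer to $\tau=\tau_s$. Choose by a fixed rule a maximal set $T$ of wall ends with mutual distances at least 7. Let $Z$ be the set of sites within distance 8 of $T$. It contains all wall ends and their neighbors. By (ii),

$$|T|\le16t/\Delta,\qquad |Z|\le\Delta^Ct.\tag{13}$$

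The rest of the torus splits into the three regions $\Lambda_a=\{v\notin Z:\tau(v)=a\}$.

For $A\subset V$, let $\partial A$ be the set of ends of edges joining $A$ to its complement. An edge leaving $\Lambda_a$ is not a wall, so it ends in $Z$, and both its ends lie in a remaining contour. Therefore

$$\sigma=a\text{ on }\partial\Lambda_a,\qquad |\partial\Lambda_a|\le\Delta^Ct.\tag{14}$$

We also use the volumes $|A|_0=|A|$ and $|A|_{\pm1}$, the latter being twice the number of sites of sign $\pm1$ in $A$. Counting the edges at sites of each sign shows that $|A|_a$ differs from $|A|$ by at most $|\partial A|$.

## V. CALCULATING THE COST OF WALLS

We first describe the walls approximately, at a small cost in entropy. Given $\nu$, Appendix B constructs a function $\Sigma$ of the output, which we call its *sketch*. The sketch determines $Z$, the regions $\Lambda_a$, and sets $F\subset B$ and $S\supset K$ with three properties.

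(i) The sets $B\setminus F$ and $S\setminus K$ consist of wall ends.

(ii) A site in $S$ has at most $\sqrt\Delta$ neighbors outside $F$. A site outside $F$ has at most $\sqrt\Delta$ neighbors in $S$.

(iii) The entropy of the sketch satisfies

$$H(\Sigma)\le10^{-4}\langle t\rangle+n\delta^{2s+2}+O(n/L).\tag{15}$$

Let $\mu$ be the law $\nu$ conditioned on a value of $\Sigma$, and put $\omega=n-\sum_a|\Lambda_a|_a$. We claim that under $\mu$,

$$H(X_Z)+H(Y_Z)\le\omega-\langle t\rangle_\mu/401.\tag{16}$$

The sum $\sum_a|\Lambda_a|_a$ counts each site of $V\setminus Z$ once if it is outside $B$, and once more if it is in $K$. With property (i), this gives

$$|Z\setminus B|+|Z\cap K|=\omega-t,\qquad |Z\setminus F|+|Z\cap S|=\omega+|S|-|F|.\tag{17}$$

Call an ordered pair of neighbors $(u,v)$ *uncertain* if $u\in S$ and $v\notin F$. Then $u\in S\setminus K$ or $v\in B\setminus F$, so both sites lie in $Z$. Fix a maximal family of disjoint uncertain pairs, and let $k$ be its size. Every uncertain pair contains one of the $2k$ sites covered by this family. By property (ii), there are at most $4k\sqrt\Delta$ uncertain pairs. Counting the edges at sites of $S$ then gives $|S|-|F|\le4k/\sqrt\Delta$. We now bound the entropy in two ways.

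*First bound.* Since $\sigma=\tau$ on $Z$, Eq. (10) allows at most one bit of input entropy for each site of $Z\setminus F$, and one bit of output entropy for each site of $Z\cap S$. Each pair $(u,v)$ of the family loses at least $1/25$ of a bit from this allowance.

Indeed, if $u\in F$, then $Y_u=0$ and a whole bit is lost. Otherwise, let $p$ be the probability that $(X_u,X_v)=(1,0)$. This event is necessary for $Y_u=1$. If $p\le3/8$, then $H(Y_u)\le h(3/8)<0.96$. If $p\ge3/8$, then $H(X_u,X_v)\le h(3/8)+\frac58\log3<1.96$.

Subadditivity and Eq. (17) give

$$H(X_Z)+H(Y_Z)\le\omega+\frac{4k}{\sqrt\Delta}-\frac k{25}\le\omega-\frac k{50}.\tag{18}$$

*Second bound.* The labels of the covered sites carry at most $4k$ bits, and they determine $K$ and $B$. An uncovered site lies in $B$ exactly when it lies in $F$ or has a covered neighbor in $K$. It lies in $K$ exactly when it lies in $S$ and all its covered neighbors lie in $B$. Conditioning both entropies on these labels and using Eqs. (10) and (17), we find

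$$H(X_Z)+H(Y_Z)\le\omega-\langle t\rangle_\mu+8k.\tag{19}$$

Adding 400 times Eq. (18) to Eq. (19) proves Eq. (16).

Now let $|q-1/2|\le\theta$, so that $\Phi_q(\mu;Z)\le\Phi_{1/2}(\mu;Z)+\theta|Z|$. Condition $H(X)$ and $H(Y)$ on the sketch, and split the torus into $Z$ and the three regions. Equations (13), (15), and (16) give, for every $\nu$,

$$\Phi_q(\nu)\le\Big\langle\frac\omega2+\sum_a\Phi_q(\mu;\Lambda_a)\Big\rangle-\frac{\langle t_s\rangle}{1000}+n\delta^{2s+2}+O(n/L).\tag{20}$$

For $s=0$, Eq. (10) implies $\Phi_{1/2}(\mu;\Lambda_a)\le|\Lambda_a|_a/2$. In particular, for large $L$ and every $\nu$,

$$\Phi_{1/2}(\nu)\le n(1/2+2\delta^2).\tag{21}$$

## VI. COEXISTENCE OF GAS AND CRYSTAL

We equate the optimal values of $\Phi_q$ in the three phases, and then show that restricting to a phase costs only $o(n)$.

### A. Restricted maxima

Let $I_a(A)$ count the sites of $A$ with $\sigma\ne a$, and put $I_a=I_a(V)$. Call a law *$a$-pure* if $\langle I_a\rangle\le\delta n$. Let $\Psi_a(q)$ be the maximum of $\Phi_q$ over these laws. It is continuous in $q$, and $\Psi_{+1}=\Psi_{-1}$ by translation.

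We use two kinds of trial law. For the gas, take uniform inputs. Then $\Phi_q\ge qn$, and a nonzero label requires an output one within distance 2. For a crystal, take uniform digits on the sites of sign $a$ and zeroes elsewhere. Then $\Phi_q=n/2$, and a wrong label requires a site of sign $-a$, within distance 1, all of whose neighbors are zero. In both cases,

$$\langle I_a\rangle\le(\Delta+1)^22^{-\Delta}n\le\delta n/2.$$

By Eq. (10), a $0$-pure law has $H(Y)\le\theta n$. A $\pm1$-pure law has $H(X)\le n(1/2+\theta)$ and $H(X|Y)\le\delta n$. Hence, for $0\le q\le1$,

$$qn\le\Psi_0(q)\le(q+\theta)n,\qquad n/2\le\Psi_{\pm1}(q)\le(1/2+\theta)n.\tag{22}$$

The three maxima therefore coincide at some $q=q_L$ with $|q_L-1/2|\le\theta$. For the rest of this section we fix this $q$, omit it from $\Phi_q$, and denote the common value by $\Psi$.

Let $\nu_a$ be a maximizer. By concavity, we may average it over all translations if $a=0$, and over sign-preserving translations otherwise. Under $\nu_a$, each site then has $\sigma\ne a$ with probability at most $2\delta$.

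The maximum of $\Phi$ subject to $\langle I_a\rangle\le z$ is concave and nondecreasing in $z$. The trial law shows that $\delta n$ is an interior point of its domain. A supporting line at this point gives a multiplier $\beta_a\ge0$ such that, for *every* law $\nu$,

$$\Phi(\nu)\le\Psi+\beta_a\big(\langle I_a\rangle_\nu-\delta n\big).\tag{23}$$

These multipliers are small. For the gas, write $\Phi=2q\Phi_{1/2}+(1-2q)H(Y)$. For a crystal, write $\Phi=\Phi_{1/2}+(q-\frac12)H(X|Y)$. Applied to $\nu_a$, Eq. (21) then shows that $\Psi$ exceeds the value of the corresponding trial law by at most $6\theta^2n$. Inserting the trial law in Eq. (23), we get

$$\beta_a\le12\theta^2/\delta\le C\Delta^2\delta.\tag{24}$$

### B. Regions of arbitrary shape

Let $\Lambda$ be a fixed set, and $\mu$ any law under which $\sigma=a$ on $\partial\Lambda$ almost surely. We claim that

$$\Phi(\mu;\Lambda)\le\frac\Psi n|\Lambda|_a+\beta_a\big(\langle I_a(\Lambda)\rangle_\mu-\delta|\Lambda|\big)+\Delta^C\delta\,|\partial\Lambda|.\tag{25}$$

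Draw $X$ from $\mu$ and, independently, $X'$ from $\nu_a$, with outputs $Y$ and $Y'$. Let $X''$ equal $X$ on $\Lambda$ and $X'$ on $\Lambda^c$. Denote its law by $\nu''$ and its output by $Y''$. We need three estimates.

(i) Let $\tilde Y$ equal $Y$ on $\Lambda$ and $Y'$ on $\Lambda^c$. It agrees with $Y''$ outside $\partial\Lambda$. At a site $v\in\partial\Lambda$, both original labels equal $a$ with probability at least $1-2\delta$. In that event, $\tilde Y_v=0$ if $a=0$. If $a=\pm1$, both inputs vanish at $v$ or both vanish on $\Gamma(v)$, so $\tilde Y_v=Y''_v$. Thus $H(\tilde Y|Y'')\le\theta|\partial\Lambda|$. By independence,

$$\Phi(\nu'')\ge\Phi(\mu;\Lambda)+\Phi(\nu_a;\Lambda^c)-\theta|\partial\Lambda|.$$

(ii) Shearer's inequality gives

$$\Phi(\nu_a;\Lambda^c)\ge\frac\Psi n|\Lambda^c|_a-\theta|\partial\Lambda|.$$

For the gas, apply it to all translates of $\Lambda^c$. For a crystal, first add at most $|\partial\Lambda|$ sites of sign $-a$ to $\Lambda^c$, so that such sites are not in the minority. Each contributes at most $\theta$, since its input digit is one with probability at most $2\delta$. The $n/2$ sign-preserving translates then cover every site at least $|\Lambda^c|_a/2$ times.

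(iii) Labels farther than 3 from $\partial\Lambda$ are inherited from the original inputs. The invariance of $\nu_a$ therefore gives

$$\langle I_a\rangle_{\nu''}\le\langle I_a(\Lambda)\rangle_\mu+\delta|\Lambda^c|+\Delta^C|\partial\Lambda|.$$

Substitute these estimates in Eq. (23) for $\nu''$. Using Eq. (24) and $|\Lambda|_a+|\Lambda^c|_a=n$, we obtain Eq. (25).

### C. Vanishing of the multipliers

Let $\beta=\beta_b$ be the largest of the three multipliers. Apply Eq. (20) to $\nu_b$, for which the left side equals $\Psi$. By Eq. (14), we may bound each region using Eq. (25). The volume terms add up to

$$\frac\omega2+\frac\Psi n(n-\omega)\le\Psi+\theta|\omega|,$$

where $|\omega|\le\Delta^Ct_s$ by Eqs. (13) and (14). Furthermore, $\sum_aI_a(\Lambda_a)=m_s$ and $|\Lambda_b|\ge n-I_b-m_s-|Z|$. Hence

$$\sum_a\beta_a\big\langle I_a(\Lambda_a)-\delta|\Lambda_a|\big\rangle\le\beta\Big(2\langle m_s\rangle-\frac{\delta n}2+\delta\langle|Z|\rangle\Big).$$

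The terms involving $\omega$, $Z$, and $\partial\Lambda_a$ total at most $\Delta^C\delta\langle t_s\rangle$, which is less than half the wall cost in Eq. (20). For each $s$ and all sufficiently large $L$, we conclude that

$$\frac{\langle t_s\rangle}{2000}+\beta\Big(\frac{\delta n}2-2\langle m_s\rangle\Big)\le2n\delta^{2s+2}.\tag{26}$$

We show by induction on $s$ that $\langle m_s\rangle\le\delta n/8$ for large $L$. This holds for $s=0$, since $m_0=0$. If it holds for all $j<s$, then Eq. (26) gives $\langle t_j\rangle\le4000n\delta^{2j+2}$ for these $j$. By Eq. (12),

$$\langle m_s\rangle\le CR\Delta n\sum_{j\ge0}(j+1)\delta^{2j+2}\le C\Delta^2\delta^2n\le\delta n/8.$$

The condition on $\Delta$ here does not depend on $s$, so the induction is complete.

Equation (26) now yields $\beta\le8\delta^{2s+1}$ for every $s$, once $L$ is large enough. Thus $\beta\to0$ as $L\to\infty$. By Eqs. (6) and (23),

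$$\Phi_{q_L}(\nu_0)=\Phi_{q_L}(\nu_{+1})=\log\mathcal M_{q_L}(n)-o(n).\tag{27}$$

Both phases are therefore asymptotically optimal among all laws.

## VII. POWER LAW FOR THE COMPLETE INPUT DATA SET

Under $\nu_{+1}$ we have $H(X|Y)\le\delta n$. Under $\nu_0$, the bounds $H(Y)\le\theta n$ and $\Phi\ge q_Ln$ give $H(X|Y)\ge(1-3\theta)n$.

Choose a sequence of even sides along which $q_L\to q_*$ and the two values of $H(X|Y)/n$ converge. Call their limits $u_-\le\delta$ and $u_+\ge1-3\theta$. Since $1\le d(y)\le2^n$, the function $n^{-1}\log\mathcal M_q$ is 1-Lipschitz in $q$. By Eq. (27), the two values of $H(Y)/n$ therefore converge to $\phi(q_*)-q_*u_\pm$.

Inserting these laws in Eq. (6) gives, for all $q\ge0$,

$$\phi(q)\ge\phi(q_*)+(q-q_*)u_\pm.$$

This proves Eq. (3).

For a mixture of the two laws, $H(X)$ and $H(Y)$ differ from their weighted averages by at most one bit. For every $u\in[u_-,u_+]$, we thus have laws on arbitrarily large tori with

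$$H(X|Y)/n\to u,\qquad H(Y)/n\to\phi(q_*)-q_*u.$$

Equation (8) gives, for every $u'<u$ and along all $L$, even or odd,

$$\liminf_{L\to\infty}\frac1n\log\mathcal N_{\rm cum}(2^{nu'},n)\ge\phi(q_*)-q_*u.$$

For $u'\in[\epsilon,1-\epsilon]$, let $u$ decrease to $u'$. The resulting lower bound matches the upper bound (7). The convergence is uniform because the functions are monotone in $u'$ and their limit is continuous. This proves Eq. (4) and completes the proof of the theorem.

## VIII. POWER LAW FOR RANDOM INPUT DATA SETS

Draw $N$ independent uniform inputs, and let $\langle\mathcal N_{\rm cum}\rangle(j)$ be the expected number of outputs that occur at least $j$ times, for an integer $j\ge1$. The count of an output $y$ is binomial with mean $Nd(y)/2^n$.

If this mean is at least $j$, the count reaches $j$ with probability at least $1/2$, since a binomial median is at least the integer part of the mean [15]. For any $y$, Markov's inequality bounds this probability by $\min(1,z)\le z^{q_*}$, where $z=Nd(y)/(j2^n)$. Therefore

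$$\tfrac12\,\mathcal N_{\rm cum}(j2^n/N,n)\le\langle\mathcal N_{\rm cum}\rangle(j)\le\mathcal M_{q_*}\Big(\frac N{j2^n}\Big)^{q_*}.$$

Under the assumptions of the theorem, we obtain

$$\langle\mathcal N_{\rm cum}\rangle(j)=2^{n[\phi(q_*)-q_*]+o(n)}\,(N/j)^{q_*}\tag{28}$$

uniformly for $2^{\epsilon n}\le N/j\le2^{(1-\epsilon)n}$. In this range the exponent does not depend on the size of the data set. Setting $j=1$ shows that the expected number of distinct outputs grows as $N^{q_*}$, to the same accuracy.

## IX. DISCUSSION AND CONCLUSIONS

A fixed local filter acting on uniform inputs can produce a power-law degeneracy distribution. The outputs that realize it are patchworks of gas and crystal. Changing the volume fractions changes the logarithm of the degeneracy and the logarithm of the number of outputs linearly. Coexistence guarantees that no other kind of output is exponentially more numerous.

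The restriction $D\ge2$ is necessary. On an open chain, the degeneracy is the sum of the entries of a product $M_{y_1}\cdots M_{y_n}$ of nonnegative transfer matrices indexed by words of $2R$ digits, with $M_0+M_1$ irreducible. For such products, Feng and Lau [16] proved that the growth rate of the $q$th moment is differentiable for all $q>0$. Closing the chain changes the entropies in Eq. (6) by a bounded amount, so the ring has the same rate. Equation (4) forces a kink through Eq. (7). Hence neither Eq. (3) nor Eq. (4) can hold on a ring, for any $R$.

Our power law holds on the scale where $\log d$ is proportional to $n$. The factor $2^{o(n)}$ leaves room for surface effects and for fine structure like that seen in Ref. [4]. We have not optimized $\Delta_0$, and the value supplied by the proof is far beyond the reach of enumeration. The smallest dimension in which the nearest-neighbor filter has a power law remains open.

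## APPENDIX A: ERASING SMALL CONTOURS

Let $\gamma$ be an $s$-small contour, contained in a cube $Q$, with $L$ large given $s$. On oriented edges, put $g_\gamma(v,w)=\sigma(w)-\sigma(v)$ for walls of $\gamma$, and $g_\gamma=0$ otherwise. We show that $g_\gamma$ sums to zero around every closed walk.

A closed walk lying within distance 2 of one site, and containing a wall of $\gamma$, lies entirely in $\gamma$. The sum along it telescopes to zero. This applies to elementary plaquettes. It also applies to the walk formed by an edge $(v,v+r)$ and a shortest path of unit steps between its ends. Every closed walk is an integer combination of these short walks and $D$ loops around the torus, one parallel to each axis. Since $D\ge2$, these loops can be chosen to avoid $Q$.

Consequently $g_\gamma(v,w)=f_\gamma(w)-f_\gamma(v)$ for an integer-valued function $f_\gamma$. The complement of $Q$ is connected, so we may take $f_\gamma=0$ there. Define

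$$\tau_s=\sigma-\sum_{\gamma\ s\text{-small}}f_\gamma.\tag{A1}$$

This function changes exactly across the walls of the remaining contours. Each remaining contour is connected, contains no wall of $\gamma$, and does not fit in $Q$. Hence $f_\gamma$ vanishes on it, and $\tau_s=\sigma$ there.

If any contour remains, every site is joined to one by a path along which $\tau_s$ is constant. So $\tau_s$ takes values in $\{0,\pm1\}$. If none remains, $\tau_s$ is constant. Should this constant not be a label, replace it by $0$, which cannot increase $m_s$.

On each set $\{v\}\cup\Gamma(v)$, the labeling $\tau_s$ is constant or equals $\sigma$. In both cases the conditions (9) hold at $v$, so $\tau_s$ is admissible.

Finally, suppose that $\gamma$ is $(j+1)$-small but not $j$-small. From any site with $f_\gamma\ne0$, one crosses a wall of $\gamma$ within $40R(j+1)$ unit steps in the positive direction of the first axis. Each wall is reached in this way from at most $40R(j+1)$ sites. The walls of all such contours are walls of $\tau_j$, so there are at most $\Delta t_j$ of them. Summing over $j<s$ gives Eq. (12).

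## APPENDIX B: CONSTRUCTION OF THE SKETCH

We use the following form of the Gibbs inequality. A random set $A$ with values in a family $\mathcal A$ satisfies, for any $\lambda$,

$$H(A)\le\lambda\langle|A|\rangle+\log\sum_{A'\in\mathcal A}2^{-\lambda|A'|}.\tag{B1}$$

### 1. Locating the walls

The sketch first records $T$. Every site of a remaining contour lies within distance 16 of a point of $T$ in that contour. These points therefore form a group connected by steps of length at most 33. If the group has $j$ points, the contour fits in a cube of side $40Rj$. Thus $j\ge s+1$.

There are at most $n\Delta^{Cj}$ connected groups of size $j$, and $T$ is a disjoint union of such groups. Take $\lambda=4\Delta/10^6$, so that $2^{-\lambda}=\delta^4$. Equations (13) and (B1) give

$$H(T)\le\frac{64}{10^6}\langle t\rangle+2n\sum_{j>s}(\Delta^C\delta^4)^j\le\frac{64}{10^6}\langle t\rangle+n\delta^{2s+2}.\tag{B2}$$

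Apart from $O(n/L)$ bits, the rest of the sketch consists of seven subsets of $Z$, which we call lists. For any such list $A$, Eq. (B1) with $2^\lambda=(\Delta+1)^8$ gives

$$H(A|T)\le C\langle|A|\rangle\log\Delta+2\langle|T|\rangle.\tag{B3}$$

### 2. Sampling lines

We describe walls along a single direction, an idea used in Ref. [17], but only on a sample of lines. Choose $r\in\mathcal E$ uniformly. Call the cosets of the subgroup generated by $r$ *lines*, and mark each independently with probability $\Delta^{-1/4}$.

Record $\tau$ at one prescribed site of every line. This takes $O(n/L)$ bits. For each of the three labels, list the marked sites $v$ carrying that label for which $\tau(v-r)\ne\tau(v)$. The expected total size of these lists is at most $2\Delta^{-1/4}t$. We now know $\tau$ on all marked lines.

For $v\in Z$, put $v$ in $F_0$ if it has a marked neighbor in $K$. Put it in $S_0$ unless it has a marked neighbor outside $B$. Within $Z$, we then have $F_0\subset B$ and $S_0\supset K$.

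Errors at unexposed sites are rare. An unexposed site of $B$ has more than $\Delta/2$ neighbors in $K$. An unexposed site outside $K$ has more than $\Delta/2$ neighbors outside $B$.

These neighbors occupy many lines. If two neighbors of a site lie on one line, their difference $w$ satisfies $w_ir_j\equiv w_jr_i\pmod L$ for all $i,j$. For large $L$ these congruences are equalities, so $w$ is parallel to $r$. A line therefore contains at most $2R+1\le2\sqrt\Delta$ neighbors of a site. Any $\Delta/2$ neighbors occupy at least $\sqrt\Delta/4$ lines, and the probability that none is marked is at most $\exp(-\Delta^{1/4}/4)$.

List the errors of each kind at unexposed sites, and correct them. By Eq. (13), these two lists have expected total size at most $\Delta^{-1/4}t$. All remaining errors lie among the at most $4t$ exposed sites.

Sites of $Z$ adjacent to $V\setminus Z$ are not wall ends, so their labels are now known. They determine $\tau$ on every component of $V\setminus Z$. If $Z$ is empty, $\tau$ is constant and has already been recorded. We set $F_0=B$ and $S_0=K$ outside $Z$.

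### 3. Reducing the degrees

The last step is Sapozhenko's greedy procedure [8,9].

(i) Start from $F_1=F_0$. While some $u\in K$ has more than $\sqrt\Delta$ neighbors outside $F_1$, list the first such $u$ and add its neighbors to $F_1$.

(ii) Start from $S_1=S_0$. While some $v\notin B$ has more than $\sqrt\Delta$ neighbors in $S_1$, list the first such $v$ and remove its neighbors from $S_1$.

Each step corrects more than $\sqrt\Delta$ errors. Each of the two lists therefore has at most $4t/\sqrt\Delta$ sites. These sites are adjacent to wall ends and so lie in $Z$. Finally, put

$$F=F_1\cup\{v:|\Gamma(v)\cap S_1|>\sqrt\Delta\},\qquad S=\{u\in S_1:|\Gamma(u)\setminus F_1|\le\sqrt\Delta\}.$$

The stopping rules imply $F_0\subset F\subset B$ and $K\subset S\subset S_0$. Properties (i) and (ii) of Sec. V follow.

Averaged over the input, the direction, and the marks, the seven lists have total size at most $C\Delta^{-1/4}\langle t\rangle$. Fix a direction and marks for which the average over the input obeys this bound. The sketch is then a function of the output alone. For large $\Delta$, Eqs. (13), (B2), and (B3) give Eq. (15).
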